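\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\out}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ckn}{C_{\mathrm{kn}}}

\begin{document}

\title{An Unbounded Gap Between Secrecy Capacity and the Cut-Set Bound for Nonuniform or Restricted Wiretap Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a source and a sink in an acyclic network in which every node may generate random keys. If the wiretapped links are known, the cut-set bound can be attained by routing around them. Cui, Ho and Kliewer showed that, when they are unknown, the bound can exceed the secrecy capacity by a factor of $6/5$. We show that this factor is unbounded. For every sufficiently large $k$ we construct a network in which a wiretapper of $k$ links holds the secrecy capacity to an $O(1/\log k)$ fraction of the cut-set bound. This is done both for unit capacity links of which only some can be wiretapped, and for unequal capacity links all of which can be wiretapped. For arbitrary collections of $m$ wiretap sets, we show that the worst-case ratio is exactly $m$. The converses cover nonlinear codes with vanishing error and weak secrecy. Finally, in both $k$-link models, with $k$ part of the input, we show that the secrecy capacity of a network with link set $\cE$ is NP-hard to approximate within a factor $2^{(\log|\cE|)^{1-\epsilon}}$ for every fixed $\epsilon\in(0,1)$.
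\end{abstract}

\begin{IEEEkeywords}
Secrecy capacity, network coding, cut-set bound, local keys, label cut, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

In secure network coding, a source sends a message across a network while a wiretapper observes one set of links from a given collection. The cut-set bound is the maximum flow that remains after the most damaging wiretap set is deleted. Users who are told the wiretap set can communicate at this rate by avoiding it. This paper asks how much of that rate can be lost when a single code has to be secure against every set in the collection.

Cai and Yeung \cite{cai} showed that the cut-set bound is achievable when all links have equal capacity and any $k$ of them can be wiretapped. Cui, Ho and Kliewer \cite{cui} showed that this fails if only some links can be wiretapped, or if capacities are unequal. Their example has $k=3$, cut-set bound $2$, and secrecy capacity at most $5/3$, the last figure being obtained by computer. They also gave strategies that inject or cancel keys at intermediate nodes, and proved that computing the secrecy capacity exactly is NP-hard.

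Other work has shown that determining secrecy capacity exactly is as hard as general network coding problems \cite{chan}, even for one source, one sink and one wiretapped link \cite{huang18}. Huang, Ho, Langberg and Kliewer \cite{huang14} observed that keys sent backward across a cut can raise the capacity above the ordinary cut-set bound, and gave a larger bound that accounts for them. The uniform case with a single key-generating node was studied in \cite{chaudhuri}, and small layered networks were studied numerically in \cite{cheng}. Chestnut and Zenklusen \cite{chestnut} related the approximability of network flow interdiction, which is the problem of evaluating the cut-set bound, to that of the densest $k$-subgraph problem. We are not aware of an earlier family of single-source single-sink networks in which the ratio of this cut-set bound to the secrecy capacity is unbounded.

We construct such families in both scenarios of \cite{cui}, with ratio $\Omega(\log k)$. Consequently, no coding strategy guarantees a constant fraction of the cut-set bound or of the bound in \cite{huang14}, and knowledge of the wiretap set can be worth an arbitrarily large factor in rate. The ratio is always at most $k+1$, so it is necessary to let $k$ grow. For general collections of $m$ wiretap sets we show that the supremum of the ratio is $m$. Thus, in the worst case, nothing improves on splitting the message into $m$ additive shares and routing them one after another. Finally, we strengthen the NP-hardness theorem of \cite{cui} to hardness of approximation, by constructing networks whose secrecy capacity equals the minimum label cut of a given graph.

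Our converse charges the secrecy requirements of many different cuts to the same links, and shows that the charges add up. The summation over scales is in the spirit of the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{patrascu} and of Csirmaz's bound for secret sharing on the cube \cite{csirmaz}, although no result of those papers is used.

\section{Network Model and Problem Formulation}

A network is a directed acyclic graph $(\mathcal V,\cE)$, possibly with parallel links, with a source $s$, a sink $d$, and link capacities $c_e$. For a set $\Gamma$ of nodes, $\out(\Gamma)$ is the set of links with tail in $\Gamma$ and head outside $\Gamma$. The wiretapper observes one set $\cA$ from a collection $\cW$ of link sets. Logarithms are to base $2$.

In a code of blocklength $n$ and rate $R$, the source holds a message $M$ that is uniform on $\lceil 2^{nR}\rceil$ values. Each node $v$ has a private random key $K_v$ of arbitrary finite size. The message and the keys are mutually independent. The signal $X_e$ on link $e$ takes at most $2^{nc_e}$ values. It is a function of the key and the incoming signals of the tail of $e$, and also of $M$ if the tail is $s$. We write $X_F=(X_e)_{e\in F}$.

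A rate is achievable if there is a sequence of codes with $n\to\infty$ for which the sink's error probability tends to zero and
\begin{equation}\label{eq:secrecy}
I(M;X_{\cA})=o(n)\qquad\text{for all }\cA\in\cW .
\end{equation}
The secrecy capacity $C$ is the supremum of the achievable rates. The capacity with known wiretap set, $\Ckn$, is the minimum over $\cA\in\cW$ of the secrecy capacity for the collection $\{\cA\}$. Our converses use only (\ref{eq:secrecy}), and our code constructions introduce no error or leakage. All results therefore also hold under the perfect secrecy requirement of \cite{cui}.

The cut-set bound of \cite{cui} is
\begin{equation}
B=\min_{\cA\in\cW}\ \min_{S:\,s\in S,\ d\notin S}\ \sum_{e\in\out(S)\setminus\cA}c_e .
\end{equation}
Routing gives $\Ckn\ge B$. We keep the customary name for $B$, although $C$ can exceed $B$ because of backward links \cite{huang14}. Any upper bound that remains valid when the wiretap set is revealed, such as that of \cite{huang14}, is at least $B$. Our lower bounds on $B/C$ thus apply to all such bounds, and to $\Ckn/C$.

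Besides general collections $\cW$, we consider the two scenarios of \cite{cui}, with $k\ge1$.
\begin{enumerate}
\item In Scenario 1, all links have unit capacity and each is either \emph{vulnerable} or \emph{protected}. The wiretapper chooses at most $k$ vulnerable links.
\item In Scenario 2, capacities are arbitrary and all links are vulnerable. The wiretapper chooses at most $k$ links.
\end{enumerate}

\section{Achievable Rates and Converse Tools}

\subsection{Achievable Rates for Unknown Wiretap Set}

We use the standard coset code \cite{ozarow}. Let $\F$ be a finite field with at least $w$ elements. To convey a payload of $r\le w$ field symbols, choose a uniformly random polynomial of degree less than $w$ whose top $r$ coefficients are the payload, and send its values at $w$ distinct points. All $w$ values determine the payload, while any $w-r$ of them are uniform whatever the payload is.

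We call a set of parallel links a \emph{bundle}. When the coset code is used on a bundle, the tail draws fresh randomness and the head retains only the payload. Observing at most $w-r$ links of the bundle then yields noise that is independent of the message, of all payloads, and of the signals on all other links.

The following lower bounds are elementary. The truncation argument for the second is familiar from network interdiction; see e.g.\ \cite{bertsimas}.

\begin{lemma}\label{lem:lower}
If $|\cW|=m$, then $C\ge B/m$. In Scenarios 1 and 2, $C\ge B/(k+1)$.
\end{lemma}

\begin{IEEEproof}
Write $M$ as the sum, in a cyclic group, of $m$ independent uniform shares, and divide the block into $m$ equal slots. In slot $j$, route share $j$ along a flow of value $B$ that avoids the $j$th wiretap set. Each wiretap set misses one share, and so reveals nothing about $M$.

For the second bound, let $\theta=B/(k+1)$, and lower to $\theta$ the capacity of each vulnerable link whose capacity is larger. A cut containing at least $k+1$ lowered links has capacity at least $B$. In any other cut, the links that were not lowered have total capacity at least $B$, by the definition of $B$. Hence there is a flow of value $B$ with at most $\theta$ on each vulnerable link. Route the symbols of a coset code along this flow. The wiretapper sees them at rate at most $k\theta$, so the rate $B-k\theta=\theta$ is achievable.
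\end{IEEEproof}

\subsection{Two Inequalities for Arbitrary Codes}

Fix a code. For a set $\Gamma$ of nodes, let $\Omega_\Gamma=(M,(K_v)_{v\notin\Gamma})$. For $Y\subseteq\out(\Gamma)$, define
\begin{equation}
T(\Gamma)=I(\Omega_\Gamma;X_{\out(\Gamma)}),\qquad
\gamma(\Gamma,Y)=I(\Omega_\Gamma;X_Y\mid X_{\out(\Gamma)\setminus Y}).
\end{equation}
Thus $T(\Gamma)$ measures the outside information that passes through $\Gamma$, and $\gamma(\Gamma,Y)$ is the part contributed by $Y$ once the other outputs are known.

Suppose that a unit capacity link $e=(u,v)$ is the only link leaving $u$ and the only link entering $v$, and that $u,v\notin\{s,d\}$. We call $\{u,v\}$ a \emph{cell}. The outputs of a cell are functions of $(X_e,K_v)$, and $K_v$ is independent of $\Omega_{\{u,v\}}$. Therefore
\begin{equation}\label{eq:cell}
T(\{u,v\})\le I(\Omega_{\{u,v\}};X_e\mid K_v)\le n .
\end{equation}

The first inequality shows that $\gamma$ is lost when two node sets are merged.

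\begin{lemma}\label{lem:merge}
Let $\Gamma_1,\Gamma_2$ be disjoint node sets with no directed path from $\Gamma_2$ to $\Gamma_1$, and let $Y\subseteq\out(\Gamma_1)$. If $\Gamma\supseteq\Gamma_1\cup\Gamma_2$ and $\out(\Gamma)\subseteq(\out(\Gamma_1)\setminus Y)\cup\out(\Gamma_2)$, then
\[
T(\Gamma)\le T(\Gamma_1)+T(\Gamma_2)-\gamma(\Gamma_1,Y).
\]
\end{lemma}

\begin{IEEEproof}
Let $Z=\out(\Gamma_1)\setminus Y$. The variable $\Omega_\Gamma$ is a function of each of $\Omega_{\Gamma_1}$ and $\Omega_{\Gamma_2}$. Since no path leads from $\Gamma_2$ to $\Gamma_1$, the signal $X_Z$ is a function of $\Omega_{\Gamma_2}$. Hence
\begin{align*}
T(\Gamma)&\le I(\Omega_\Gamma;X_Z)+I(\Omega_\Gamma;X_{\out(\Gamma_2)}\mid X_Z)\\
&\le I(\Omega_{\Gamma_1};X_Z)+I(\Omega_\Gamma,X_Z;X_{\out(\Gamma_2)})\\
&\le I(\Omega_{\Gamma_1};X_Z)+T(\Gamma_2).
\end{align*}
By the chain rule, $I(\Omega_{\Gamma_1};X_Z)=T(\Gamma_1)-\gamma(\Gamma_1,Y)$.
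\end{IEEEproof}

The second inequality shows that secrecy forces these losses to be large.

\begin{lemma}\label{lem:secret}
Let $S$ be a node set that contains $s$ but not $d$, and that no link enters. Let $\Gamma_1,\dots,\Gamma_q$ be disjoint subsets of $S$, let $Y_p\subseteq\out(\Gamma_p)\cap\out(S)$, and let $Y=\bigcup_pY_p$. Suppose that
\[
F=\Big(\out(S)\cup\bigcup_p\out(\Gamma_p)\Big)\setminus Y
\]
is contained in a wiretap set. Then every sequence of codes achieving rate $R$ satisfies
\[
nR\le\sum_{p=1}^q\gamma(\Gamma_p,Y_p)+o(n).
\]
\end{lemma}

\begin{IEEEproof}
No link enters $S$, so $(M,X_F,X_Y)$ is independent of the keys outside $S$. The sink's output is a function of those keys and $X_{\out(S)}$. Fano's inequality therefore gives $H(M\mid X_F,X_Y)=o(n)$. Together with $I(M;X_F)=o(n)$, this yields
\begin{equation}\label{eq:chain}
nR\le\sum_{p=1}^q I(M;X_{Y_p}\mid X_F,X_{Y_1},\dots,X_{Y_{p-1}})+o(n).
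\end{equation}

Fix $p$, and let $Z=\out(\Gamma_p)\setminus Y_p$, which is a subset of $F$. Every link into a node of $S\setminus\Gamma_p$ either comes from $S\setminus\Gamma_p$ or belongs to $Z$, because the links of $Y_p$ leave $S$. By induction in topological order, all signals sent by nodes of $S\setminus\Gamma_p$ are functions of $(\Omega_{\Gamma_p},X_Z)$. The links of $F$ with tail in $\Gamma_p$ are exactly those of $Z$. It follows that $W=(M,X_F,X_{Y_1},\dots,X_{Y_{p-1}})$ is a function of $(\Omega_{\Gamma_p},X_Z)$. The $p$th term of (\ref{eq:chain}) is thus at most
\[
I(W;X_{Y_p}\mid X_Z)\le I(\Omega_{\Gamma_p};X_{Y_p}\mid X_Z)=\gamma(\Gamma_p,Y_p),
\]
as required.
\end{IEEEproof}

\section{Unbounded Gap to the Cut-Set Bound}

We first construct the gap in Scenario 1 and transfer it to Scenario 2. We then treat general collections of wiretap sets.

\subsection{Restricted Wiretap Set (Scenario 1)}

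Let $k\ge32$, and set
\[
L=\Big\lfloor\frac{\log k-1}{4}\Big\rfloor,\qquad N=4^L,\qquad
g=\sum_{\ell=0}^L2^{L+\ell},\qquad k_0=Ng-\frac N2 .
\]
Since $g<2N$, we have $k_0<2N^2\le k$. For $0\le\ell\le L$, a \emph{level-$\ell$ interval} is an interval $(\alpha,\alpha+4^\ell]\subseteq(0,N]$ with $\alpha$ a multiple of $4^\ell$.

The network contains $N$ copies of the following \emph{track}, which are disjoint except at $d$. The nodes of a track are, in order,
\[
a_0,\ u_1,v_1,\ a_1,\ u_2,v_2,\ a_2,\ \dots,\ u_N,v_N,\ a_N=d .
\]
For each $i$ there is a protected link $(u_i,v_i)$. For each level-$\ell$ interval $(\alpha,\beta]$ and each integer $i$ in it, there is a bundle of $2^{L-\ell}$ links from $a_\alpha$ to $u_i$, and a bundle of $2^{L-\ell}$ links from $v_i$ to $a_\beta$. We call these level-$\ell$ bundles. Each $\{u_i,v_i\}$ is a cell. A superscript $p$ indicates the $p$th track.

The remaining links are as follows.
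\begin{itemize}
\item Each track has a \emph{feed}, which is a bundle of $g$ links from $s$ to $a_0^p$.
\item The nodes $a_0^1,\dots,a_0^N$ are the leaves of a complete $4$-ary tree of height $L$, whose other nodes are new. A tree node of height $h$, $0\le h\le L$, has a bundle of $\frac34N2^h$ links to its parent. The bundle of the root goes to $d$.
\item There are $k-k_0$ direct links from $s$ to $d$.
\end{itemize}
All links other than the links $(u_i,v_i)$ are vulnerable. The network is acyclic and has $O(N^{5/2}+k)=O(k^{5/4})$ links.

The idea is the following. For each scale $j<L$, the wiretapper can confine the secret to $N/4^j$ tracks, and within each of them to a node $a_t$ that joins $4^j$ cells to the next $4^j$ cells. Such an attack still leaves room for a flow of order $N$, and the tree makes substantially better attacks unaffordable. A code of rate $R$ must withstand all these attacks at once. Each scale uses up a capacity of order $R/N$ per cell, and Lemma~\ref{lem:merge} shows that different scales cannot share it.

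\begin{theorem}\label{th:one}
For every $k\ge32$, the Scenario 1 network above satisfies
\[
B\ge\frac N{16},\qquad 0<C\le\frac{4N}{3L}.
\]
In particular, $B/C\ge 3L/64=\Omega(\log k)$.
\end{theorem}

The theorem follows from the next two claims, with positivity given by Lemma~\ref{lem:lower}.

\begin{claim}
$B\ge N/16$.
\end{claim}

\begin{IEEEproof}
Let $S$ contain $s$ but not $d$. Let $z_p$ be the number of protected links of track $p$ in $\out(S)$, and let $z=\sum_pz_p$. If $z\ge N/16$, the cut has the required capacity for every wiretap set. Assume that $z<N/16$. We show that $\out(S)$ contains at least $k+N/2$ vulnerable links, which suffices.

Let $Q=\{p:a_0^p\in S\}$ and $q=|Q|$. The direct links and the feeds of the tracks outside $Q$ contribute $k-k_0+(N-q)g$ links.

Fix $p\in Q$ and a level $\ell$. Since $a_0^p\in S$ and $d\notin S$, some level-$\ell$ interval $(\alpha,\beta]$ has $a_\alpha^p\in S$ and $a_\beta^p\notin S$. For each of the $4^\ell$ indices $i$ in it, the path $a_\alpha^p,u_i^p,v_i^p,a_\beta^p$ leaves $S$. Hence $\out(S)$ contains either its protected link or one of its two level-$\ell$ bundles. Summing over levels, the number of vulnerable links of track $p$ in $\out(S)$ is at least
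\begin{equation}\label{eq:track}
\sum_{\ell=0}^L2^{L-\ell}\big(4^\ell-\min(4^\ell,z_p)\big)
=g-2^L\sum_{\ell=0}^L\min(2^\ell,z_p2^{-\ell})
\ge g-3\sqrt{Nz_p}.
\end{equation}
The last step is trivial if $z_p=0$. Otherwise, choose an integer $r\ge0$ with $x=2^r/\sqrt{z_p}\in(\frac12,1]$. Splitting the sum of minima after $\ell=r$ bounds it by $2^{r+1}+z_p2^{-r}=(2x+1/x)\sqrt{z_p}\le3\sqrt{z_p}$.

Next, let $h_1,h_2,\dots$ be the heights of the tree nodes whose bundles lie in $\out(S)$. For every $p\in Q$, the tree path from $a_0^p$ to $d$ uses one of these bundles. Thus $\sum_i4^{h_i}\ge q$, and so $\sum_i2^{h_i}\ge\sqrt q$. The tree therefore contributes at least $\frac34N\sqrt q$ links.

Adding the contributions and using $\sum_{p\in Q}\sqrt{z_p}\le\sqrt{qz}$, we find at least
\[
k-k_0+Ng-3\sqrt{Nqz}+\tfrac34N\sqrt q
=k+\frac N2+3\sqrt q\Big(\frac N4-\sqrt{Nz}\Big)\ge k+\frac N2
\]
vulnerable links in $\out(S)$.
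\end{IEEEproof}

\begin{claim}
Every achievable rate satisfies $R\le4N/(3L)$.
\end{claim}

\begin{IEEEproof}
For $0<t<N$, let $j(t)$ be the largest $j$ such that $4^j$ divides $t$, and let $\alpha(t)$ be the largest multiple of $4^{j(t)+1}$ below $t$. In a track, let $\Gamma(\alpha,\beta)$ be the set of nodes strictly between $a_\alpha$ and $a_\beta$, and let $Y_t$ be the set of links entering $a_t$.

Only intervals of level at most $j(t)$ have $t$ as an endpoint. Hence all links of $Y_t$ come from $\Gamma(\alpha(t),t)$, and all links leaving $a_t$ go to $\Gamma(t,t+4^{j(t)})$. Define
\[
\gamma_t^p=\gamma\big(\Gamma^p(\alpha(t),t),\,Y_t^p\big).
\]
We bound the sum of these quantities from both sides.

\emph{Upper bound.} By the preceding observations, Lemma~\ref{lem:merge} applies and gives
\[
T\big(\Gamma^p(\alpha(t),t+4^{j(t)})\big)\le
T\big(\Gamma^p(\alpha(t),t)\big)+T\big(\Gamma^p(t,t+4^{j(t)})\big)-\gamma_t^p .
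\]
Start with the $N$ cells $\Gamma^p(i-1,i)$. Perform these merges in order of increasing $j(t)$, and from left to right for equal $j(t)$. The merges with $j(t)=j$ assemble each level-$(j+1)$ interval from its four level-$j$ subintervals, so the process ends with $\Gamma^p(0,N)$. The inequalities telescope. Using (\ref{eq:cell}) and $T\ge0$, and summing over tracks, we get
\begin{equation}\label{eq:upper}
\sum_{p=1}^N\sum_{t=1}^{N-1}\gamma_t^p\le N^2n .
\end{equation}

\emph{Lower bound.} Fix $t$ and write $j=j(t)$. Let $J_t$ be the set of links of a track with tail before $a_t$ and head after $a_t$. It contains no link of level $\ell\le j$. For $\ell>j$, exactly one level-$\ell$ interval has $t$ in its interior, and $J_t$ contains exactly one of the two level-$\ell$ bundles of each cell in that interval. Thus
\[
|J_t|=\sum_{\ell=j+1}^L2^{L+\ell}\le g-2^{L+j}.
\]

Take a tree node $b$ of height $h=L-j\ge1$, and let $Q$ be the set of $4^h$ tracks below it. Let $\cA$ consist of the direct links, the feeds of the tracks outside $Q$, the sets $J_t^p$ for $p\in Q$, and the bundle leaving $b$. Since $4^h2^{L+j}=2^hN$,
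\[
|\cA|\le k-k_0+Ng-2^hN+\tfrac34N2^h=k+\frac N2-\frac{2^hN}{4}\le k .
\]
So $\cA$ is a wiretap set.

Let $S$ consist of $s$, the subtree rooted at $b$, and the nodes preceding $a_t^p$ in each track $p\in Q$. No link enters $S$, and $\out(S)=\cA\cup\bigcup_{p\in Q}Y_t^p$. Every link leaving $\Gamma^p(\alpha(t),t)$ lies in $Y_t^p\cup J_t^p$. Lemma~\ref{lem:secret} therefore gives $\sum_{p\in Q}\gamma_t^p\ge nR-o(n)$.

The $4^j$ choices of $b$ partition the tracks, so $\sum_{p=1}^N\gamma_t^p\ge4^jnR-o(n)$. For each $j\in\{0,\dots,L-1\}$ there are $3\cdot4^{L-j-1}$ values of $t$ with $j(t)=j$. Hence
\begin{equation}\label{eq:lower}
\sum_{p=1}^N\sum_{t=1}^{N-1}\gamma_t^p\ge\tfrac34LN\,nR-o(n).
\end{equation}
Comparing (\ref{eq:upper}) with (\ref{eq:lower}) and letting $n\to\infty$ proves the claim.
\end{IEEEproof}

\subsection{Unequal Link Capacities (Scenario 2)}

We use the link-splitting conversion of \cite{cui}, in a quantitative form that will also serve in Section~\ref{sec:hard}. Given a Scenario 1 network, replace each protected link by a bundle of $2k$ links of capacity $1/(2k)$, and allow any $k$ links to be wiretapped. Primes denote quantities of the resulting Scenario 2 network.

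\begin{lemma}\label{lem:convert}
$B'\ge B/2$, $\ C/2\le C'\le C$, and $\Ckn'\le\Ckn$.
\end{lemma}

\begin{IEEEproof}
Deleting $k$ links leaves at least half of each new bundle, which gives $B'\ge B/2$. Every code for the new network is a code for the original one, and every original wiretap set is still permissible. This gives both upper bounds.

Finally, take a code of blocklength $n$ for the original network. At blocklength $2k\lceil n/k\rceil$, each link of a new bundle carries a symbol of $\lceil n/k\rceil$ bits. For large $n$, the coset code with $w=2k$ and $r=k$ conveys the original signal across the bundle, and any $k$ of its links show only independent noise. Hence $C'\ge C/2$.
\end{IEEEproof}

Applying the lemma to Theorem~\ref{th:one} gives the following.

\begin{theorem}\label{th:two}
For every $k\ge32$ there is a Scenario 2 network with $C>0$ and
\[
\frac BC\ge\frac3{128}\Big\lfloor\frac{\log k-1}{4}\Big\rfloor .
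\]
\end{theorem}

\subsection{General Collections of Wiretap Sets}

Fix integers $m,D\ge2$. For each $x\in\{1,\dots,D\}^m$, create a link $(u_x,v_x)$. For each $j\in\{1,\dots,m\}$, add the following \emph{class-$j$} links, where $\mathbf e_j$ is the $j$th unit vector:
\[
(s,u_x)\ \text{ if }x_j=1,\qquad
(v_x,u_{x+\mathbf e_j})\ \text{ if }x_j<D,\qquad
(v_x,d)\ \text{ if }x_j=D .
\]
All links have unit capacity, and each $\{u_x,v_x\}$ is a cell. Let $\cA_j$ be the union of the classes other than $j$, and let $\cW=\{\cA_1,\dots,\cA_m\}$.

\begin{theorem}\label{th:three}
This network satisfies $B/C\ge m(1-1/D)$. Consequently, for every $m\ge2$, the supremum of $B/C$ over networks with $m$ wiretap sets and $B>0$ is exactly $m$.
\end{theorem}

\begin{IEEEproof}
The class-$j$ links and the links $(u_x,v_x)$ form $D^{m-1}$ link-disjoint paths from $s$ to $d$ that avoid $\cA_j$. Thus $B\ge D^{m-1}$.

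For $1\le t\le D$ and $y\in\{1,\dots,D\}^{m-j}$, let $\Gamma(j,t,y)$ be the union of the cells with $x_j\le t$ and $(x_{j+1},\dots,x_m)=y$. For $t<D$, let $Y(j,t,y)$ be the set of class-$j$ links leaving it, and write $\gamma_{j,t,y}=\gamma(\Gamma(j,t,y),Y(j,t,y))$.

The links of $Y(j,t,y)$ enter $\Gamma(j,t+1,y)\setminus\Gamma(j,t,y)$. No path leads from this set back to $\Gamma(j,t,y)$, because coordinates never decrease along a path. Lemma~\ref{lem:merge} therefore applies to merging the two sets. Performing the merges for $j=1,\dots,m$, and for each $j$ in order of increasing $t$, assembles the whole grid from its $D^m$ cells. By (\ref{eq:cell}),
\[
\sum_{j=1}^m\sum_{t=1}^{D-1}\sum_y\gamma_{j,t,y}\le D^mn .
\]

Now fix $j$ and $t<D$, and let $S=\{s\}\cup\bigcup_y\Gamma(j,t,y)$. No link enters $S$. Each link leaving $S$ or one of the sets $\Gamma(j,t,y)$ lies in $\cA_j$ or in some $Y(j,t,y)$. Lemma~\ref{lem:secret} gives $\sum_y\gamma_{j,t,y}\ge nR-o(n)$. Summing over $j$ and $t$ yields $m(D-1)C\le D^m$, which proves the first statement. The second follows from Lemma~\ref{lem:lower} on letting $D\to\infty$.
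\end{IEEEproof}

\section{NP-Hardness of Approximation}\label{sec:hard}

We reduce from the minimum label cut problem. An instance is an undirected multigraph $\cH$ without loops, two distinct terminals $\sigma,\tau$ joined by a path, and a label $f(e)$ on each edge $e$. An edge \emph{crosses} a vertex set $U$ if exactly one of its ends is in $U$. Let $\rho(\cH)$ be the least number of distinct labels on the crossing edges, over all $U$ with $\sigma\in U$ and $\tau\notin U$.

The following hardness result is due to Zhang, Cai, Tang and Zhao \cite{zhang}, building on Dinur and Safra \cite{dinursafra}. The Appendix recalls how it follows from a known PCP theorem.

\begin{lemma}\label{lem:label}
For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\rho(\cH)$ within a factor $2^{(\log\mu)^{1-\epsilon}}$, where $\mu$ is the number of edges of $\cH$.
\end{lemma}

Let $\cH$ have $\nu$ vertices and $\mu$ edges, and set $w=(\nu+2)\mu$ and $k=\nu w+\mu$. We build a Scenario 1 network with nodes $s$ and $d$ and one node for each vertex, edge and label of $\cH$.
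\begin{itemize}
\item Each vertex $x$ has an \emph{in-bundle} of $w$ links from $s$ and an \emph{out-bundle} of $w$ links to $d$. The in-bundle of $\sigma$ and the out-bundle of $\tau$ are protected. The other bundles are vulnerable.
\item Each edge $e$ with ends $x,y$ has protected links $(x,e)$ and $(y,e)$, and a vulnerable link $(e,f(e))$.
\item Each label $f$ has a protected link $(f,d)$.
\end{itemize}
The network is acyclic and can be constructed in polynomial time.

\begin{lemma}\label{lem:exact}
This network has $C=\Ckn=\rho(\cH)$.
\end{lemma}

\begin{IEEEproof}
Write $\rho=\rho(\cH)$. Since $C\le\Ckn$, it suffices to show that $\Ckn\le\rho\le C$.

\emph{Converse.} Let $U$ attain $\rho$. Let $\cA$ consist of the out-bundles of the vertices in $U$, the in-bundles of the other vertices, and the links $(e,f(e))$ for edges with both ends in $U$. This is a set of at most $k$ vulnerable links.

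Let $K'$ collect the keys of all nodes other than $s$, the vertices in $U$, and the edges with both ends in $U$. Then $K'$ is independent of $(M,X_\cA)$. The signals sent by vertices outside $U$, and by edges with both ends outside $U$, are functions of $(X_\cA,K')$. So are the signals sent by labels that appear on no crossing edge. The sink's output is therefore determined by $(X_\cA,K')$ and the signals on $\rho$ links of the form $(f,d)$. By Fano's inequality,
\[
nR\le I(M;X_\cA,K')+\rho n+o(n)=I(M;X_\cA)+\rho n+o(n).
\]
Secrecy against this one set $\cA$ thus implies $R\le\rho$.

\emph{Achievability.} We use a code in which each node preserves a weighted sum, a vector version of the idea of Jain \cite{jain}. Let $\F$ have $2^n\ge w$ elements. Assign to the labels Vandermonde vectors $\mathbf b_f\in\F^\rho$, any $\rho$ of which are linearly independent.

The source splits $M\in\F^\rho$ as $M=\sum_xP_x$, where the $P_x\in\F^\rho$ are independent and uniform. It sends $P_x$ on the in-bundle of $x$, using the coset code. For each incident edge $e$, vertex $x$ draws a uniform key $K_{x,e}\in\F$ and sends it to node $e$. On its out-bundle, again using the coset code, it sends
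\[
P_x'=P_x-\sum_{e\ni x}K_{x,e}\,\mathbf b_{f(e)} .
\]
Each edge node and each label node forwards the sum of its inputs. If $Z_f$ is the signal on $(f,d)$, the sink recovers $M=\sum_xP'_x+\sum_fZ_f\mathbf b_f$.

Fix a wiretap set, and call a bundle \emph{exposed} if more than $w-\rho$ of its links are wiretapped. At most $\nu$ bundles are exposed, since $(\nu+1)(w-\rho)\ge(\nu+1)(w-\mu)=k$. The other bundles show only independent noise. It suffices to prove secrecy against a view consisting of the payloads of the exposed bundles and the signals on all links $(e,f(e))$.

This view and $M$ are linear functions of the independent uniform variables $P_x$ and $K_{x,e}$. They are independent if, for every $\Delta\in\F^\rho$, some translation of these variables adds $\Delta$ to $M$ and leaves the view unchanged.

Case 1: some vertex $x$ has neither bundle exposed. Add $\Delta$ to $P_x$.

Case 2: every vertex has an exposed bundle, and hence exactly one. Let $U$ be the set of vertices whose out-bundle is exposed. Then $\sigma\in U$ and $\tau\notin U$. There are therefore crossing edges $e_1,\dots,e_\rho$ with distinct labels. Let $e_i$ have ends $x_i\in U$ and $y_i\notin U$, and write $\Delta=\sum_i\xi_i\mathbf b_{f(e_i)}$. For each $i$, add $\xi_i$ to $K_{x_i,e_i}$, subtract $\xi_i$ from $K_{y_i,e_i}$, and add $\xi_i\mathbf b_{f(e_i)}$ to $P_{x_i}$. This adds $\Delta$ to $M$. It changes no $P_x'$ with $x\in U$, no $P_y$ with $y\notin U$, and no output of an edge node.

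The code thus has rate $\rho$, zero error and perfect secrecy.
\end{IEEEproof}

This construction relies on keys generated at intermediate nodes and on the backward link effect of \cite{huang14}. Indeed, the cut consisting of $s$, $\sigma$ and the edge nodes shows that $B=0$ here. The hardness therefore does not come from network interdiction.

By Lemma~\ref{lem:convert}, the corresponding Scenario 2 network satisfies $\rho/2\le C'\le\Ckn'\le\rho$. Both networks have size polynomial in that of $\cH$. Applying Lemma~\ref{lem:label} with $\epsilon/2$ in place of $\epsilon$ absorbs the change in size and the factor $2$. This proves the following theorem.

\begin{theorem}\label{th:four}
Fix $\epsilon\in(0,1)$. In each of Scenarios 1 and 2, with $k$ part of the input and keys allowed at all nodes, it is NP-hard to approximate the secrecy capacity of a single-source single-sink acyclic network within a factor $2^{(\log|\cE|)^{1-\epsilon}}$. This holds whether the wiretap set is known or unknown.
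\end{theorem}

\section{Conclusion}

With restricted wiretap sets or unequal link capacities, the secrecy capacity can be an arbitrarily small fraction of the cut-set bound, even when every node may inject and cancel keys. For $m$ arbitrary wiretap sets the worst-case ratio is exactly $m$. For a wiretapper of $k$ links it lies between $\Omega(\log k)$ and $k+1$, and its order of growth remains open. When $k$ is part of the input, the capacity is also NP-hard to approximate within any constant or polylogarithmic factor.

\section*{Appendix: Proof of Lemma~\ref{lem:label}}

We follow the argument of \cite{dinursafra,zhang}. The PCP theorem of \cite{dfkrs}, as stated in \cite[Theorem 1.5]{dhk}, gives the following for each fixed $\eta\in(0,1)$. There are a constant $q$ and a polynomial-time reduction that maps a SAT instance of size $\lambda$ to a list of $r=\mathrm{poly}(\lambda)$ constraints. Each constraint involves at most $q$ variables over an alphabet of size $\mathrm{poly}(1/\delta)$, where $\delta=2^{-(\log\lambda)^{1-\eta}}$. If the instance is satisfiable, some assignment satisfies all constraints. Otherwise, no assignment satisfies more than a fraction $\delta$ of them.

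By adding dummy variables, we may assume that each constraint has exactly $q$ distinct variables. Its satisfying assignments can be listed in polynomial time. We may assume that there is at least one, since otherwise the instance is visibly unsatisfiable.

Let $\deg(x)$ be the number of constraints containing variable $x$. The labels are the triples $(x,a,i)$, with $a$ in the alphabet and $1\le i\le\deg(x)$. For each constraint, on variables $x_1,\dots,x_q$, join $\sigma$ to $\tau$ by a chain with its own internal vertices and one step for each satisfying assignment $(a_1,\dots,a_q)$. That step consists of parallel edges, one with each label $(x_j,a_j,i)$, where $1\le j\le q$ and $1\le i\le\deg(x_j)$. Deleting the edges with labels in a given set separates $\sigma$ from $\tau$ exactly when the set contains all labels of some step in every chain.

If an assignment satisfies all constraints, the labels agreeing with it show that $\rho\le\sum_x\deg(x)=qr$.

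Conversely, take a separating set of $\rho=\kappa qr$ labels. Let $\Lambda_x$ be the set of values $a$ for which it contains every label $(x,a,i)$. Then $\sum_x\deg(x)|\Lambda_x|\le\kappa qr$, and each constraint has a satisfying assignment in the product of the lists of its variables. At least half of the constraints have $\sum_j|\Lambda_{x_j}|\le2\kappa q$, and hence $\prod_j|\Lambda_{x_j}|\le(2\kappa)^q$. Choosing each variable independently and uniformly from its list satisfies an expected fraction at least $\frac12(2\kappa)^{-q}$ of the constraints. For an unsatisfiable instance, this forces
\[
\kappa\ge\tfrac12(2\delta)^{-1/q}=2^{\Omega((\log\lambda)^{1-\eta})}.
\]
Since $\mu\le\mathrm{poly}(\lambda)$, taking $\eta=\epsilon/2$ proves the lemma.

\end{document}
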